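# A Converse to a Lemma on the Multiarmed Bandit Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Tsitsiklis deduced optimality of writeoff policies from a subadditivity inequality for the optimal value function. We prove a converse for continuous, monotone recursive preferences, assuming that disturbances take finitely many values and that a continuum of sure rewards can raise and lower every utility level. Projects that are worthless alone can always be discarded without loss if and only if the inequality holds after one fixed change of utility scale. Both properties hold whenever the infinite horizon utility of every finite state project is well defined; no contraction hypothesis is needed.**

## I. The Main Result

For expected discounted reward, Tsitsiklis [1] showed that the gain over immediate retirement is subadditive in the set of projects. He deduced optimality of the writeoff policies of Whittle [2]. Weber [3] later strengthened subadditivity to submodularity. Writeoff, however, is an ordinal notion, meaningful for a decision maker who does not maximize an expected sum, whereas subadditivity involves adding utilities. We ask whether writeoff can be optimal without such an inequality behind it.

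Utilities lie in an open interval $I$. An *aggregator* is a continuous function $T:I^k\to I$, nondecreasing in each argument, where $k\ge1$ is finite and may depend on $T$. It gives the utility of one period of work in terms of the continuation utilities $v_w$ that follow the disturbances $w=1,\dots,k$. A *preference* is a set $\mathcal T$ of aggregators. The classical case is $T(v)=c+\alpha\sum_w p_wv_w$, with reward $c$, probabilities $p_w$ and discount factor $\alpha$.

*Assumption 1:* There are an interval $C$ of sure rewards and a continuous function $W:C\times I\to I$ such that every $W(c,\cdot)$ is strictly increasing and belongs to $\mathcal T$. For each $z\in I$, there are $c,c'\in C$ with $W(c,z)<z<W(c',z)$.

We call the maps $W(c,\cdot)$ *sure steps*.

A state $s$ of project $i$ is either terminal, in which case no work is possible, or carries an aggregator $T_s\in\mathcal T$ and successor states $f^i(s,w)$. A project is *finite* if its states form a finite tree with terminal leaves. Let $x=(x^1,\dots,x^N)$ be the joint state, and let $F^i(x,w)$ be $x$ with $x^i$ replaced by $f^i(x^i,w)$. Given a retirement utility $M\in I$, set $V_0(x,M)=M$ and

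$$V_{n+1}(x,M)=\max\Big\{M,\ \max_i T_{x^i}\big[(V_n(F^i(x,w),M))_w\big]\Big\},\tag{1}$$

where $i$ ranges over the projects in nonterminal states. The sequence $V_n$ is nondecreasing, and its limit $V$ is the optimal value. We admit only problems in which this limit lies in $I$ at every state, as it always does for finite projects. By continuity, $V$ is a fixed point of (1).

As in [1], $V^i(x^i,M)$ is the value when only project $i$ is available. Likewise, $U^i(y^i,M)$ is the value when only the other projects, with joint state $y^i$, are available. Induction in (1) shows that these values are nondecreasing in $M$ and lie between $M$ and $V(x,M)$. If project $i$ is finite, we also have

$$V(x,M)\ge V^i\big(x^i,U^i(y^i,M)\big).\tag{2}$$

Indeed, $V(x,M)\ge U^i(y^i,M)$ whatever the state of project $i$, and (2) follows by induction from the leaves of that project.

A *scale* is a continuous, strictly increasing function $\psi:I\to\mathbb R$. We can now answer the question.

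*Theorem 1:* Under Assumption 1, the following properties of $\mathcal T$ are equivalent.

(a) There is a scale $\psi$ in which every $T\in\mathcal T$ is nonexpansive; that is, for $u\le v$ componentwise,

$$\psi(T(v))-\psi(T(u))\le\max_w\,[\psi(v_w)-\psi(u_w)].\tag{3}$$

(b) There is a scale $\psi$ such that, in every problem and for all $x,i,M$,

$$\psi(V(x,M))\le\psi(V^i(x^i,M))+\psi(U^i(y^i,M))-\psi(M).\tag{4}$$

(c) *(Writeoff property.)* In every problem, $V^i(x^i,M)=M$ implies $V(x,M)=U^i(y^i,M)$.

(d) In every problem with two finite projects, $V^1(x^1,M)=V^2(x^2,M)=M$ implies $V(x,M)=M$.

(e) *(Indexability.)* For every finite project, $V^i(x^i,M)=M$ implies $V^i(x^i,m)=m$ for all $m>M$ in $I$.

Moreover, any scale satisfying (a) satisfies (b).

Assumption 1 enters through the next lemma.

*Lemma 1:* For any $a,b\in I$, there are sure steps $g_1,\dots,g_n$ and a monotone sequence $a=z_0,z_1,\dots,z_n=b$ such that $g_l(z_{l-1})=z_l$.

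*Proof:* Given $z\in I$, choose $c,c'$ as in Assumption 1. For all $u,v$ in some neighborhood of $z$, we have $W(c,u)<v<W(c',u)$. The intermediate value theorem then gives a sure step taking $u$ to $v$. In a sufficiently fine subdivision of the segment from $a$ to $b$, each pair of consecutive points lies in one such neighborhood. ∎

We call $g_n\circ\cdots\circ g_1$ a *path* from $a$ to $b$. It is continuous and strictly increasing.

*Proof of Theorem 1:* The first two implications are the arguments of [1], which we include for completeness.

*(a) implies (b).* After changing variables, we may suppose that $\psi$ is the identity. If $t\ge0$ and $v_w\le u_w+t$ for all $w$, then (3), applied to $u$ and the componentwise maximum of $u$ and $v$, gives

$$T(v)\le T(u)+t.\tag{5}$$

We show by induction that $V_n\le V^i_n+U^i_n-M$ at every state. There is equality for $n=0$. Suppose the inequality holds for $n$, and consider the terms in (1).

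By (5) with $t=U^i_n(y^i,M)-M$, the term for project $i$ is at most $V^i_{n+1}+U^i_n-M$. By (5) with $t=V^i_n(x^i,M)-M$, the term for any other project is at most $V^i_n+U^i_{n+1}-M$. These two bounds, and the term $M$, are at most $V^i_{n+1}+U^i_{n+1}-M$. Letting $n\to\infty$ proves (4).

*(b) implies (c), and (c) implies (d).* If $V^i=M$, then (4) gives $V\le U^i$, hence $V=U^i$. Property (d) is a special case of (c).

*(d) implies (e).* Suppose that a finite project, numbered 2, satisfies $V^2(x^2,M)=M$ and $V^2(x^2,m)>m$ for some $m>M$. Concatenate a path from $M$ to $m$ with a path from $m$ to $M$. This gives sure steps $g_1,\dots,g_n$ and levels $z_l=g_l(z_{l-1})\ge M$, with $z_0=z_n=M$ and $z_j=m$ for some $j$.

Let project 1 have states $0,\dots,n$. State 0 is terminal, and state $l\ge1$ carries $g_l$ and has successor $l-1$. Then $V^1(l,M)=z_l$, so $V^1(n,M)=M$. On the other hand, (2) gives

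$$V((j,x^2),M)\ge V^2(x^2,m)>z_j.$$

Since sure steps are strictly increasing, it follows successively that $V((l,x^2),M)>z_l$ for $l=j,\dots,n$. The case $l=n$ contradicts (d).

*(e) implies (a).* Let $\mathcal V$ be the set of all functions $m\mapsto V^i(x^i,m)$ arising from finite projects. It contains the identity. Joining finite projects below a new root shows that, if $\tau_1,\dots,\tau_k\in\mathcal V$ and $T\in\mathcal T$ has $k$ arguments, then $\mathcal V$ contains

$$\tau(m)=\max\{m,\ T(\tau_1(m),\dots,\tau_k(m))\}.\tag{6}$$

Fix $M<m$ in $I$. Call an interval $[a,b]\subset I$ *short* if some $\tau\in\mathcal V$ satisfies $\tau(M)\le a\le b\le\tau(m)$. The interval $[M,m]$ is short, and so is every closed subinterval of a short interval. We need two further properties.

(P1) If the intervals $[u_w,v_w]$ are short and $T(u)\ge M$, then $[T(u),T(v)]$ is short.

(P2) If $[M,b]$ is short, then $b\le m$.

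For (P1), insert the functions associated with the intervals $[u_w,v_w]$ into (6). For (P2), note that $\tau(M)\le M$ forces $\tau(M)=M$, so that $\tau(m)=m$ by (e).

Every $z>M$ is interior to a short interval. To see this, take $z'\in(M,m)$ and a path from $z'$ to $z$. All levels of this path exceed $M$. A sufficiently small closed interval centered at $z'$ is therefore short and has all its successive images above $M$. By (P1), its last image is short, and this image contains $z$ in its interior.

By compactness, every $[a,b]$ with $a>M$ can be cut into finitely many consecutive short intervals. Let $\kappa(a,b)\ge1$ be the least number required. By concatenating subdivisions, and by inserting a point into a subdivision, we obtain

$$\kappa(a,b)\le\kappa(a,z)+\kappa(z,b)\le\kappa(a,b)+1,\qquad a\le z\le b.\tag{7}$$

In particular, $\kappa$ is monotone under inclusion of intervals.

Next, suppose that $u\le v$ and that $T(u)$ and all the $u_w$ exceed $M$. We claim that

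$$\kappa(T(u),T(v))\le\max_w\kappa(u_w,v_w).\tag{8}$$

Let $n$ be the right-hand side. Allowing degenerate intervals, cut each $[u_w,v_w]$ into exactly $n$ short intervals, with endpoints $t^0_w\le\dots\le t^n_w$. By (P1), the $n$ intervals $[T(t^{l-1}),T(t^l)]$ are short, which proves (8).

We now show that, for fixed $M<a<b$,

$$\kappa(a,b)\to\infty\quad\text{as } m\downarrow M.\tag{9}$$

Let $M<a'<b'$, and let $g$ be a path from $a'$ to $M$. If $[a',b']$ is short, then repeated use of (P1) shows that $[M,g(b')]$ is short, and (P2) gives $g(b')\le m$. But $g(b')$ exceeds $M$ and does not depend on $m$. Thus $\kappa(a',b')\ge2$ when $m$ is close enough to $M$. Applying this to $K$ consecutive nondegenerate pieces of $[a,b]$ and using (7), we obtain $\kappa(a,b)\ge K+1$ for $m$ close to $M$. This proves (9).

Fix $a_*<b_*$ in $I$, and choose $M_r<a_*$ decreasing to $\inf I$. By (9), we can choose $m_r>M_r$ so that the counting function $\kappa_r$ of the pair $(M_r,m_r)$ satisfies $\kappa_r(a_*,b_*)\ge r$. For any given $a\le b$, the number $\kappa_r(a,b)$ is defined for all large $r$.

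These counts are comparable: if $a<b$ and $a'\le b'$, there is a constant $K$ such that

$$\kappa_r(a',b')\le K\kappa_r(a,b)\quad\text{for all large } r.\tag{10}$$

Indeed, for each $z\in[a',b']$, take a path $g$ from $(a+b)/2$ to $z$. The open intervals $(g(a),g(b))$ cover $[a',b']$. Hence $[a',b']$ can be cut into a finite number $K$ of pieces, each contained in one of them. For large $r$, the level $M_r$ lies below $a$ and all its successive images along the $K$ paths involved. Then (8) gives $\kappa_r(g(a),g(b))\le\kappa_r(a,b)$ for each of these paths, and (7) gives (10).

Taking limits along one fixed free ultrafilter on the positive integers, define

$$\mu(a,b)=\lim_r\frac{\kappa_r(a,b)}{\kappa_r(a_*,b_*)}.$$

By (10), this number is finite, and it is positive when $a<b$. Since the denominator tends to infinity, (7) gives $\mu(a,b)=\mu(a,z)+\mu(z,b)$. Therefore $\mu(a,b)=\psi(b)-\psi(a)$ for a strictly increasing function $\psi:I\to\mathbb R$. Inequality (3) follows from (8).

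It remains to prove continuity. Being monotone, $\psi$ is continuous at some point $z'$. Given $z\in I$, let $g$ be a path from $z'$ to $z$. For small $\delta>0$, repeated use of (3) gives

$$\psi(z+)-\psi(z-)\le\psi(g(z'+\delta))-\psi(g(z'-\delta))\le\psi(z'+\delta)-\psi(z'-\delta).$$

The last expression tends to zero with $\delta$. ∎

The counting argument is modeled on the construction of Haar measure. Its use for utility is due to Koopmans, Diamond and Williamson [4]. For deterministic consumption streams satisfying their postulates, they obtained a scale in which postponement does not enlarge utility differences; this is (3) for sure steps. What is new here is one scale for aggregators with any number of arguments, and the equivalence of its existence with (b)–(e).

The proof of (4) applies unchanged to any partition of the projects into two groups. Also, (3) is preserved by finite maxima and minima. Thus (d) already implies the writeoff property for projects in which the operator, or an opponent, chooses among finitely many aggregators at each state.

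Assumption 1 cannot simply be omitted. Let $\mathcal T$ consist of the increasing homeomorphisms $g$ of $\mathbb R$ with $g(z)>z$ for all $z$. Then $V^i=M$ only at terminal states, so (c) holds. But two one-step projects can have $g(M)=h(M)=M+\delta$ with $\delta$ arbitrarily small and $g(h(M))$ arbitrarily large. No scale can then satisfy (4).

## II. When Writeoff Policies Are Optimal

Suppose that (c) holds, and regard project $i$ as written off when $V^i(x^i,M)=M$. By repeated use of (c), deleting all such projects leaves $V$ unchanged. If none remains, retirement is optimal. Otherwise $V>M$, and working on some remaining project attains the maximum in the optimality equation. So there is a writeoff policy attaining that maximum at every state. For finite projects, it is optimal by backward induction.

Beyond expected reward, optimality of writeoff policies is known for ambiguous transition probabilities [5]. That model, like the bandit models of [6] and [7], evaluates continuation utilities by a functional that commutes with the addition of constants. There (a) holds in the original scale. Theorem 1 shows that no such structure is required.

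Call $\mathcal T$ *well posed* if, for every project with finitely many states, none of them terminal, the recursion

$$J_0(s)=m,\qquad J_{n+1}(s)=T_s\big[(J_n(f(s,w)))_w\big]\tag{11}$$

has a limit that does not depend on $m\in I$. This says that the utility of working forever is unambiguously defined.

*Corollary 1:* If $\mathcal T$ satisfies Assumption 1 and is well posed, then (a)–(e) hold.

*Proof:* We use a restarting device similar to that of [8]. Suppose that (e) fails, so that a finite project has $V^i(s_0,M)=M$ and $V^i(s_0,m)>m>M$. Let

$$S=\{s:V^i(s,m)>m\}.$$

This set contains $s_0$ and no terminal state. Form a new project on $S$, with transitions $f$, by redirecting to $s_0$ every transition that leaves $S$. Put $u_s=V^i(s,M)$ and $v_s=V^i(s,m)$.

If a transition originally led to $s'\notin S$, then $u_{s_0}=M\le u_{s'}$ and $v_{s_0}>m=v_{s'}$. The optimality equation of the original project therefore gives

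$$T_s[(u_{f(s,w)})_w]\le u_s,\qquad T_s[(v_{f(s,w)})_w]\ge v_s,\qquad s\in S.$$

Started from $M$, the recursion (11) satisfies $J_n\le u$ for all $n$. Started from $\max_{s\in S}v_s$, it satisfies $J_n\ge v$. Since $u_{s_0}<v_{s_0}$, the preference is not well posed. ∎

Changes of variable have been used to obtain sufficient conditions for recursive utility to be well defined [9], [10]. Corollary 1 goes in the opposite direction. It is a partial converse to Blackwell's conditions [11], giving nonexpansiveness, though not contraction, in a common scale.

Sometimes the scale is explicit. The aggregators of Epstein and Zin [12] on $I=(0,\infty)$ are

$$T(v)=\Big[(1-\alpha)c^\rho+\alpha\Big(\sum_wp_wv_w^\gamma\Big)^{\rho/\gamma}\Big]^{1/\rho},$$

with $c>0$, $\alpha\in(0,1)$ and $\rho,\gamma\ne0$. They satisfy $T(\lambda v)\le\lambda T(v)$ for $\lambda\ge1$, a property exploited in [9]. Hence $\psi=\log$ satisfies (3), and the lemma of [1] takes the form

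$$M\,V(x,M)\le V^i(x^i,M)\,U^i(y^i,M).$$

When rewards are additive and unrestricted, a change of scale cannot help, and we obtain a direct test.

*Corollary 2:* Let $I=\mathbb R$ and $\alpha\in(0,1)$. Let $\mathcal Q$ be a set of aggregators containing the identity, and let $\mathcal T=\{c+\alpha Q:c\in\mathbb R,\ Q\in\mathcal Q\}$. The writeoff property holds if and only if

$$\alpha[Q(v+t\mathbf 1)-Q(v)]\le t\tag{12}$$

for all $Q\in\mathcal Q$, all $v$ and all $t>0$, where $\mathbf 1=(1,\dots,1)$.

*Proof:* Assumption 1 holds, and (12) gives (a) with $\psi$ the identity.

Conversely, suppose that a scale $\psi$ satisfies (a) but that (12) fails for some $Q,v,t$. Choose $K>1$ and $\delta_0>0$ so that the left-hand side of (12) is at least $K(t+\delta_0)$. For each $\delta\in(0,\delta_0]$, one of the vectors $u=v+l\delta\mathbf 1$, with $0\le l<\lceil t/\delta\rceil$, satisfies

$$\alpha[Q(u+\delta\mathbf 1)-Q(u)]\ge K\delta.$$

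Given $z\in\mathbb R$, choose $c$ with $c+\alpha Q(u)=z$. Then (3) yields

$$\psi(z+K\delta)-\psi(z)\le\max_w[\psi(u_w+\delta)-\psi(u_w)].\tag{13}$$

Let $\omega(\delta)=\sup_z[\psi(z+\delta)-\psi(z)]$. By (13), $\omega(K\delta)\le\omega(\delta)$ for $\delta\le\delta_0$. Since $u$ stays in a bounded set, (13) also shows that $\omega(\delta)\to0$ as $\delta\to0$. Hence $\omega(\delta_0)\le\omega(K^{-n}\delta_0)\to0$, which is impossible for a strictly increasing $\psi$. ∎

The test can fail for a smooth, risk averse preference. Take $h(z)=z-e^{-z}$ and $Q(v)=h^{-1}((h(v_1)+h(v_2))/2)$. Put $v_1=-L$ and choose $v_2$ so that $Q(v)=0$. The derivative of $Q(v+t\mathbf 1)$ at $t=0$ is at least $e^L/4$, so for every $\alpha$, (12) fails when $L$ is large. By Theorem 1, there are then two finite projects that are worthless separately and profitable together.

## III. On Whittle's Equality

In [1], the writeoff property leads to Whittle's equality, which expresses $V$ in terms of the functions $V^i$, and from there to the index rule. Under the conditions of Theorem 1, the retirement part of that rule survives. For finite projects, let $m^i(x^i)=\inf\{m:V^i(x^i,m)=m\}$, with $\inf\emptyset=+\infty$. By (c), (e) and continuity in $m$, retirement is optimal exactly when $M\ge\max_im^i(x^i)$.

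Working on the project of largest index need not be optimal [5]. Nor do the functions $V^i$ determine $V$. We finish by finding the best bounds that they provide over all nonexpansive aggregators on $\mathbb R$.

*Theorem 2:* Let $I=\mathbb R$, and let $\mathcal T$ consist of all aggregators satisfying (3) with $\psi$ the identity. Fix $M<B$ and nondecreasing functions $\phi^1,\dots,\phi^N$ on $[M,\infty)$. Assume that each $d^i(m)=\phi^i(m)-m$ is nonincreasing and vanishes for $m\ge B$. If the projects are finite and $V^i(x^i,m)=\phi^i(m)$ for all $i$ and all $m\ge M$, then

$$\max_\sigma\ \phi^{\sigma(1)}\circ\cdots\circ\phi^{\sigma(N)}(M)\ \le\ V(x,M)\ \le\ \min_{M\le m\le B}\Big[m+\sum_id^i(m)\Big],\tag{14}$$

where $\sigma$ ranges over permutations. For every such choice of the $\phi^i$, there are projects attaining the lower bound and projects coming arbitrarily close to the upper bound.

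*Proof:* The lower bound follows by iterating (2). The upper bound follows from $V(x,M)\le V(x,m)$ by iterating (4).

The hypotheses make $\phi^i$ and $d^i$ Lipschitz with constant 1. Extend $\phi^i$ to be constant on $(-\infty,M]$. If project $i$ consists of a single step with aggregator $\phi^i$, then (1) gives equality in the lower bound.

For the upper bound, take a grid $M=m_1<\dots<m_k=B$ of mesh at most $\epsilon$. Give the root $x^i$ of project $i$ successors $0,1,\dots,k$. State 0 is terminal. State $w\ge1$ carries the constant aggregator $m_w$ and leads to a terminal state, so that $V^i(w,m)=\max\{m,m_w\}$. At the root, use the nonexpansive aggregator

$$T^i(v)=\max\Big\{\phi^i(v_0),\ \min_{w\ge1}[d^i(m_w)+v_w]-\epsilon\Big\}.$$

For $m\ge M$, the largest grid point $m_w\le m$ satisfies $d^i(m_w)+m-\epsilon\le\phi^i(m)$. Hence $V^i(x^i,m)=\phi^i(m)$.

Now work once on each project, and then on the project whose state $w_i$ has the largest $m_{w_i}$. Keeping only the second term of each $T^i$, we obtain

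$$V(x,M)\ge\min_{w_1,\dots,w_N\ge1}\Big[\max_im_{w_i}+\sum_id^i(m_{w_i})\Big]-N\epsilon.$$

Since the $d^i$ are nonincreasing, the bracket is at least $m+\sum_id^i(m)$ with $m=\max_im_{w_i}$. Thus $V(x,M)$ is within $N\epsilon$ of the upper bound. ∎

For expected discounted reward, the right-hand side of (14) is the Lagrangian bound of [13]. The left-hand side is the composition ordering problem of [14]. For example, let $N=2$, $M=0$, $B=1$ and $\phi^i(m)=(1+m)/2$ on $[0,1]$. The bounds are $3/4$ and $1$, while Whittle's equality gives $3/4$. Over the class of Theorem 2, therefore, no upper bound in terms of the functions $V^i(x^i,\cdot)$ on $[M,\infty)$ improves on the lemma of [1], applied at the best retirement level.

## References

[1] J. N. Tsitsiklis, "A lemma on the multiarmed bandit problem," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 576–577, 1986.

[2] P. Whittle, *Optimization Over Time*. New York: Wiley, 1982.

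[3] R. Weber, "On the Gittins index for multiarmed bandits," *Ann. Appl. Probab.*, vol. 2, pp. 1024–1033, 1992.

[4] T. C. Koopmans, P. A. Diamond, and R. E. Williamson, "Stationary utility and time perspective," *Econometrica*, vol. 32, pp. 82–100, 1964.

[5] F. Caro and A. Das Gupta, "Robust control of the multi-armed bandit problem," *Ann. Oper. Res.*, vol. 317, pp. 461–480, 2022.

[6] M. J. Kim and A. E. B. Lim, "Robust multiarmed bandit problems," *Management Sci.*, vol. 62, pp. 264–285, 2016.

[7] J. Y. Chen and C. Urgun, "Schedules and prioritization: A behavioral foundation for multi-armed bandits and stopping problems," arXiv:2606.12044, 2026.

[8] M. N. Katehakis and A. F. Veinott, Jr., "The multi-armed bandit problem: Decomposition and computation," *Math. Oper. Res.*, vol. 12, pp. 262–268, 1987.

[9] M. Marinacci and L. Montrucchio, "Unique solutions for stochastic recursive utilities," *J. Econ. Theory*, vol. 145, pp. 1776–1804, 2010.

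[10] J. Werner, "Ordinal representations and properties of recursive utilities," working paper, Univ. Minnesota, 2024.

[11] D. Blackwell, "Discounted dynamic programming," *Ann. Math. Statist.*, vol. 36, pp. 226–235, 1965.

[12] L. G. Epstein and S. E. Zin, "Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework," *Econometrica*, vol. 57, pp. 937–969, 1989.

[13] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[14] Y. Kawase, K. Makino, and K. Seimi, "Optimal composition ordering problems for piecewise linear functions," *Algorithmica*, vol. 80, pp. 2134–2159, 2018.
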